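# NEGATIVE WEIGHTS IN GENERALIZED COMPLEMENTARITY FUNCTIONS ON SECOND-ORDER AND SYMMETRIC CONES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the functions $\phi(x,y)=(\sum_j\theta_j|\ell_j(x,y)|^p)^{1/p}-x-y$, where $p>1$, the $\ell_j$ are finitely many pairwise non-proportional linear forms, and the weights $\theta_j$ may have either sign. On a second-order cone of dimension at least three, $\phi$ is well defined if and only if the scalar function under the root is convex. In that case it is a complementarity function if and only if its scalar version is one. This determines the exact parameter range of a family of Hu, Huang and Lu and answers a question of theirs. On an irreducible symmetric cone of rank $r\ge2$, a well-defined function of this form with a negative weight exists if and only if $p$ is an even integer or $p>r(r-1)$.

**Key words:** *second-order cone, symmetric cone, complementarity function, Löwner order*

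**Mathematics Subject Classification:** *90C33, 15A45, 17C20*

## 1 Introduction

The second-order cone (SOC) is the set $\mathcal K^n:=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}:\|x_2\|\le x_1\}$, and $x\succeq0$ stands for $x\in\mathcal K^n$. Given a map $F$, the SOC complementarity problem asks for $x\succeq0$ with $F(x)\succeq0$ and $\langle x,F(x)\rangle=0$. Merit function methods and Newton methods begin by turning these conditions into an equation.

**Definition 1.1.** An SOC C-function is a map $\phi:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ whose zeros are exactly the pairs with $x\succeq0$, $y\succeq0$ and $\langle x,y\rangle=0$. For $n=1$ it is called an NCP-function.

Two generalizations of the Fischer–Burmeister function are known to be SOC C-functions: the quadratic family studied by Chen and Pan [3], and the $p$-norm family of Pan, Kum, Lim and Chen [11]. Hu, Huang and Lu [8] combined them by taking the plus sign in

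$$\phi^\pm_{\theta p}(x,y):=\big(\theta(|x|^p+|y|^p)+(1-\theta)|x\pm y|^p\big)^{1/p}-x-y. \tag{1.1}$$

Their parameter range has an unusual shape. It allows $0<\theta<2$ when $p=2$, but only $0<\theta\le1$ otherwise. A scalar example in [8, Remark 1.2(ii)] shows that one larger value of $\theta$ fails. This does not explain the range, because the scalar function is an NCP-function for every $\theta$ slightly above $1$. They also ask, in Remark 1.2(iii), whether the minus family, introduced for scalars in [7], extends to second-order cones.

This parameter range suggests a question that appears to be new: *when can a negative weight occur under the root?* Let $p>1$, let $\ell_1,\dots,\ell_J$ be nonzero, pairwise non-proportional real linear forms in two variables, and let $\theta_j\in\mathbb R$. Put

$$f(a,b):=\sum_j\theta_j|\ell_j(a,b)|^p,\qquad s(x,y):=\sum_j\theta_j|\ell_j(x,y)|^p,\qquad \phi(x,y):=s(x,y)^{1/p}-x-y. \tag{1.2}$$

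Here $a,b\in\mathbb R$, while $x,y$ belong to a Euclidean Jordan algebra. We call $\phi$ *well defined* if $s(x,y)\succeq0$ for all $x,y$. We prove the following.

- On $\mathcal K^n$ with $n\ge3$, the function $\phi$ is well defined exactly when $f$ is convex. It is an SOC C-function exactly when, in addition, $f(1,0)=f(0,1)=1$ and $f(1,1)<2^p$ (Theorems 3.2 and 3.4).
- On an irreducible symmetric cone of rank $r\ge2$, some well-defined $\phi$ has a negative weight exactly when $p$ is an even integer or $p>r(r-1)$ (Theorem 4.4).

For instance, the inequality

$$|x-y|^3\preceq5\big(|x|^3+|y|^3+|x+y|^3\big) \tag{1.3}$$

holds on $\mathcal K^n$, and $5$ is optimal for $n\ge3$. For real symmetric $3\times3$ matrices it fails with every constant.

**Remark 1.2.** (i) The map $s$ is the Weyl functional calculus [2] of $f$. The closest general result known to us is Heinävaara's theorem [6], which implies that $\operatorname{tr}s(x,y)\ge0$ for Hermitian matrices of every size whenever $f\ge0$. Our results concern the order relation $s(x,y)\succeq0$, where the rank matters. We use his theorem in Lemma 3.3.

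(ii) Lemma 3.1 represents a diagonal entry of a $2\times2$ matrix function by a positive planar measure. A representation of the same shape for traces is due to Dinh, Le and Vuong [4].

(iii) The number $r(r-1)/2$ in Lemma 4.3 is the classical count of contact points between a determinantal plane curve and the curve of a principal minor; see [10]. The lemma concentrates all this contact at one point of the lowest eigenvalue branch.

Section 2 collects the tools. Section 3 treats second-order cones, and Section 4 proves the threshold $r(r-1)$. Section 5 applies the results to (1.1) and (1.3), and Section 6 concludes.

## 2 Preliminaries

We refer to [5] for Euclidean Jordan algebras. In an algebra of rank $r$ with unit $\mathbf 1$, every element has a spectral decomposition $x=\sum_{i=1}^r\lambda_ic_i$, and $h(x):=\sum_ih(\lambda_i)c_i$. Irreducible symmetric cones are the cones of squares of simple algebras.

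Let $\mathcal S^r$ be the algebra of real symmetric $r\times r$ matrices. By the classification, each simple algebra of rank $r$ contains a unital copy of $\mathcal S^r$. The algebra of $\mathcal K^n$, $n\ge3$, is simple of rank two. Any two of its elements lie in a subalgebra $\mathbb R\times U$ with $\dim U=2$, which is isomorphic to $\mathcal S^2$. In Section 3 it therefore suffices to work in $\mathcal S^2$.

Throughout, $g(t):=|t|^p$, and square brackets denote divided differences. If $Z$ is uniformly distributed between $a$ and $b$, with $Z=a$ when $a=b$, the Hermite–Genocchi formulas read

$$g[a,b]=\mathbb E\,g'(Z),\qquad g[a,b,c]=\int_0^1\tau\,\mathbb E\,g''\big((1-\tau)c+\tau Z\big)\,d\tau. \tag{2.1}$$

They apply whenever $a,b,c$ are not all zero, since $g'$ is locally absolutely continuous and is smooth away from $0$.

**Lemma 2.1.** *Let $p>2$ and $A,B\in\mathcal S^2$ with $B\succeq0$. There is a positive measure $\mu$ on $\mathbb R^2$ such that*

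$$\operatorname{tr}\big(B\,g''(aA+bB)\big)=\int g''(a\xi+b\eta)\,d\mu(\xi,\eta)\qquad(a,b\in\mathbb R).$$

*Proof.* By [6, Theorem 1.4 and Lemma 1.6], there is a positive measure $\mu_0$, supported in $\{\eta\ge0\}$, such that

$$\operatorname{tr}\tilde h(aA+bB)=\int h(a\xi+b\eta)\,d\mu_0,\qquad \tilde h(t):=\int_0^1\frac{1-\tau}{\tau}h(\tau t)\,d\tau,$$

whenever $h(t)/t$ is locally integrable. The choice $h(t)=|t|^{p-1}$ shows that $\mu_0$ has a finite moment of order $p-1$. Now take $h=g'$, so that $\tilde h=g'/(p(p-1))$, and differentiate in $b$ by dominated convergence. The claim follows with $d\mu=p(p-1)\eta\,d\mu_0$. □

## 3 Complementarity Functions on Second-Order Cones

For $u\in\mathcal S^2$ and $\omega$ in the unit disc, put

$$u(\omega):=\tfrac{1+\omega_1}{2}u_{11}+\tfrac{1-\omega_1}{2}u_{22}+\omega_2u_{12}.$$

Let $\omega^*$ consist of the first two coordinates of a uniform point of the unit sphere in $\mathbb R^3$, and define

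$$\nu(E):=\int_0^1\tau\,\mathbb P\big((1-\tau)(1,0)+\tau\omega^*\in E\big)\,d\tau .$$

The measure $\nu$ is finite and absolutely continuous. It gives positive mass to every nonempty open subset of the disc.

**Lemma 3.1.** *Let $x,y\in\mathcal S^2$ and $d:=(x_{12},y_{12})$. Then*

$$s(x,y)_{11}=f(x_{11},y_{11})+\int\partial_d^2f\big(x(\omega),y(\omega)\big)\,d\nu(\omega), \tag{3.1}$$

*where the second directional derivative exists for almost every $\omega$.*

*Proof.* Let $u\in\mathcal S^2$ have $u_{12}\ne0$ and eigenvalues $\lambda_1<\lambda_2$. If $L$ is the affine function interpolating $g$ at these eigenvalues, then $g(u)_{11}=L(u_{11})$. Since $(u_{11}-\lambda_1)(u_{11}-\lambda_2)=-u_{12}^2$, Newton's interpolation formula gives

$$g(u)_{11}=g(u_{11})+u_{12}^2\,g[\lambda_1,\lambda_2,u_{11}].$$

By Archimedes' theorem, $u(\omega^*)$ is uniform on $[\lambda_1,\lambda_2]$. Hence (2.1) yields

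$$g(u)_{11}=g(u_{11})+u_{12}^2\int g''(u(\omega))\,d\nu(\omega).$$

The nonconstant affine function $u(\omega)$ vanishes only on a null set. If $u_{12}=0$, the formula holds with the last term omitted. Apply it to $u=\ell_j(x,y)$, multiply by $\theta_j$, and sum. □

**Theorem 3.2.** *Let $n\ge3$. The function $\phi$ in (1.2) is well defined for $\mathcal K^n$ if and only if $f$ is convex. For $1<p<2$, this happens if and only if all $\theta_j\ge0$.*

*Proof.* **Part I.** Suppose that $f$ is convex. Since $f$ is even and $f(0)=0$, it is nonnegative. Both terms in (3.1) are therefore nonnegative. This holds in every orthonormal basis, so $s(x,y)\succeq0$.

**Part II.** Suppose that $\phi$ is well defined. For $P,d\in\mathbb R^2$ and $\varepsilon>0$, choose $x,y$ with

$$(x_{11},y_{11})=0,\qquad(x_{12},y_{12})=\varepsilon d,\qquad(x_{22},y_{22})=P.$$

If $p\ge2$, then $f$ is $C^2$, and (3.1) gives

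$$0\le\lim_{\varepsilon\to0}\varepsilon^{-2}s(x,y)_{11}=\partial_d^2f(P)\int\Big(\frac{1-\omega_1}{2}\Big)^{p-2}d\nu .$$

Thus $f$ is convex.

If $p<2$, fix $j$ and take $P\ne0$ with $\ell_j(P)=0$, and $d$ with $\ell_j(d)=1$. Then $g(\ell_j(x,y))_{11}=\varepsilon^p$. For $i\ne j$ we have $\ell_i(P)\ne0$. One eigenvalue of $\ell_i(x,y)$ is then $O(\varepsilon^2)$, and the unit eigenvector of the other has first coordinate $O(\varepsilon)$. Consequently $0\le s(x,y)_{11}=\theta_j\varepsilon^p+O(\varepsilon^2)$. So all weights are nonnegative, and $f$ is convex. □

To locate the zeros of $\phi$, we need the off-diagonal entry of $s$ as well. Put $\chi(t):=f(t,1-t)$.

**Lemma 3.3.** *Let $f$ be convex. Suppose that $z:=x+y=\operatorname{diag}(z_1,z_2)$ with $0<z_1<z_2$, and that $x=\sigma z+vv^T$ with $\sigma\in\mathbb R$ and $v\ne0$. Then*

$$s(x,y)_{ik}=\chi(\sigma)z_i^p\delta_{ik}+v_iv_k\,g[z_i,z_k]\Big(\frac{\chi'(\sigma)}p+I_{ik}\Big), \tag{3.2}$$

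*where either $I_{11}>I_{12}>I_{22}$ or $I_{11}=I_{12}=I_{22}=0$.*

*Proof.* Put $w:=vv^T$ and $u:=z+tw$. Substitute $u$ for $\lambda$ in

$$g(\lambda)=g(z_i)+(\lambda-z_i)g[z_i,z_k]+(\lambda-z_i)\,g[z_i,z_k,\lambda]\,(\lambda-z_k).$$

Since $(u-z_iI)e_i=tv_iv$, we obtain

$$g(u)_{ik}=z_i^p\delta_{ik}+v_iv_k\big(t\,g[z_i,z_k]+t^2\,v^Tg[z_i,z_k,u]\,v\big).$$

Let $Z$ be uniform between $z_i$ and $z_k$. The substitution $\tau=\rho/(\rho+Z)$ in (2.1) gives

$$g[z_i,z_k,\lambda]=\int_0^\infty g''(\lambda+\rho)\kappa_{ik}(\rho)\,d\rho,\qquad \kappa_{ik}(\rho):=\mathbb E\,\frac{\rho Z^{p-1}}{(\rho+Z)^{p+1}}.$$

By homogeneity, for $a\ne0$,

$$g(az+bw)_{ik}=g(a)z_i^p\delta_{ik}+v_iv_k\Big(\frac{b\,g'(a)}p\,g[z_i,z_k]+\int_0^\infty M_{a,b}\,\kappa_{ik}\,d\rho\Big),$$

where $M_{a,b}(\rho):=b^2v^Tg''(a(z+\rho I)+bw)v$ for almost every $\rho$. This also holds for $a=0$, with $M_{0,b}:=p(p-1)|b|^p\|v\|^{2p-2}$, because $\int_0^\infty\kappa_{ik}=1/(p(p-1))$.

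Put $d:=(1,-1)$. Then $\ell_j(x,y)=a_jz+b_jw$ with $a_j=\ell_j(\sigma,1-\sigma)$ and $b_j=\ell_j(d)$. Let $M:=\sum_j\theta_jM_{a_j,b_j}$. Summation gives (3.2) with

$$I_{ik}=\frac{\mathbb E\,[Z^{p-1}\Theta(Z)]}{p\,\mathbb E\,Z^{p-1}},\qquad\Theta(t):=\int_0^\infty\frac{\rho M(\rho)}{(\rho+t)^{p+1}}\,d\rho .$$

We claim that $M\ge0$. For $p<2$, all weights are nonnegative by Theorem 3.2. For $p=2$, we have $M=2\|v\|^2f(d)$. For $p>2$, Lemma 2.1 with $A=z+\rho I$ and $B=w$ gives

$$M(\rho)=\int\partial_d^2f\big(\xi(\sigma,1-\sigma)+\eta d\big)\,d\mu(\xi,\eta)\ge0.$$

Hence $\Theta$ is either identically zero or strictly decreasing. Finally, $pI_{ii}=\Theta(z_i)$, while $pI_{12}$ is an average of $\Theta$ over $[z_1,z_2]$ with a positive density. □

**Theorem 3.4.** *Let $n\ge3$. The function $\phi$ in (1.2) is an SOC C-function if and only if $f$ is convex and*

$$f(1,0)=f(0,1)=1,\qquad f(1,1)<2^p. \tag{3.3}$$

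*For convex $f$, condition (3.3) holds if and only if the scalar version of $\phi$ is an NCP-function.*

*Proof.* By Theorem 3.2, we may assume that $f$ is convex.

**Part I.** We first treat scalars. An NCP-function vanishes at $(1,0)$ and $(0,1)$ but not at $(1,1)$. Together with convexity, this gives (3.3).

Conversely, assume (3.3). Then $\chi$ is convex and $C^1$, with $\chi(0)=\chi(1)=1>\chi(1/2)$. Hence

$$\chi(t)=1\iff t\in\{0,1\},\qquad \chi'(0)\ne0,\quad\chi'(1)\ne0. \tag{3.4}$$

Also $f(1,-1)>0$. Otherwise $2\chi(t)\le f(0,2)+f(2t,-2t)=f(0,2)$ for all $t$, and $\chi$ would be constant. By homogeneity, the conditions $a+b\ge0$ and $f(a,b)=(a+b)^p$ now hold exactly when $a,b\ge0$ and $ab=0$.

This proves the scalar assertion. Restricting to multiples of the unit shows that (3.3) is necessary for $\mathcal K^n$.

**Part II.** Assume (3.3). Complementary pairs in $\mathcal S^2$ commute, and Part I settles all commuting pairs. It remains to exclude a noncommuting pair with $\phi(x,y)=0$. For such a pair, $z:=x+y\succeq0$ and $s(x,y)=z^p$. After a rotation,

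$$z=\operatorname{diag}(z_1,z_2),\qquad0\le z_1<z_2,\qquad x_{12}=-y_{12}\ne0.$$

(i) Suppose that $z_1=0$. Both terms in (3.1) must vanish. The first is $f(x_{11},-x_{11})$, so $x_{11}=0$. The integrand of the second is $x_{12}^2z(\omega)^{p-2}\chi''(x(\omega)/z(\omega))$, and

$$\frac{x(\omega)}{z(\omega)}=\frac{x_{22}}{z_2}+\frac{2x_{12}}{z_2}\cdot\frac{\omega_2}{1-\omega_1}$$

takes every real value on the open disc. Outside a finite set, $\chi''$ is continuous and must therefore vanish. Since $\chi$ is $C^1$, it is affine. This contradicts (3.4).

(ii) Suppose that $z_1>0$. Let $\sigma$ be the least eigenvalue of $z^{-1/2}xz^{-1/2}$. Then $x=\sigma z+vv^T$ with $v_1v_2=x_{12}\ne0$. The off-diagonal entry of (3.2) gives $\chi'(\sigma)/p=-I_{12}$. The diagonal entries then give

$$(1-\chi(\sigma))z_i=p\,v_i^2(I_{ii}-I_{12}),\qquad i=1,2.$$

The two left sides have the same sign, which rules out $I_{11}>I_{12}>I_{22}$. Hence all $I_{ik}$ vanish. So $\chi(\sigma)=1$ and $\chi'(\sigma)=0$, again contradicting (3.4). □

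## 4 Negative Weights on Symmetric Cones

We first show that, for large $p$, one term $|x|^p$ is dominated by finitely many others.

**Lemma 4.1.** *Let $h$ be holomorphic and zero-free on a disc with centre $\zeta$ and radius $\delta$. If $h$ is constant or takes no value more than $N$ times, then $|h'(\zeta)/h(\zeta)|\le C_N/\delta$, where $C_N$ depends only on $N$.*

*Proof.* By Bloch's theorem [1], the image of $\log h$ contains a disc of radius $b\delta|h'(\zeta)/h(\zeta)|$, where $b>0$ is absolute. A disc of radius greater than $\pi N$ contains $N+1$ points congruent modulo $2\pi i$. □

**Theorem 4.2.** *Let $r\ge2$ and $p\ge r(r-1)$. There is a constant $C=C(r,p)$ such that, in every Euclidean Jordan algebra of rank $r$,*

$$|x|^p\preceq C\sum_{j=1}^{4r^2}|x+jy|^p\qquad\text{for all }x,y. \tag{4.1}$$

*Proof.* Put $N:=r(r-1)$. All constants $C$ below depend only on $r$ and $p$. Fix $c\succ0$ and set $F(t):=\langle c,|x+ty|^p\rangle$, using the trace inner product. By self-duality of the cone, it suffices to find $\rho\in\{1,\dots,4r^2\}$ with $F(0)\le CF(\rho)$. By continuity, we may assume that $y$ is invertible and that $x$ has $r$ distinct nonzero eigenvalues.

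Define real polynomials, of degrees $r$ and at most $r-1$, by

$$P(\lambda,t):=\det(\lambda\mathbf 1-x-ty),\qquad Q(\lambda,t):=P(\lambda,t)\,\langle c,(\lambda\mathbf 1-x-ty)^{-1}\rangle .$$

Let $\Gamma$ be the complex curve $P=0$, and put $w:=Q/P_\lambda$ on $\Gamma$. For real $t$ at which the eigenvalues are simple, $w$ is positive at the points over $t$, and $F(t)$ is the sum of $|\lambda|^pw$ over these points.

Both $\lambda^r$ and $t^r$ occur in $P$, so a factor of degree $l$ contains both $\lambda^l$ and $t^l$. Each component of $\Gamma$ therefore meets $t=0$, where $\lambda QP_\lambda\ne0$. It follows that $P$ is square-free and coprime to $\lambda tQP_\lambda P_t$. By Bézout's theorem, the set

$$S:=\Gamma\cap\{\lambda tQP_\lambda P_t=0\}$$

has at most $3r^2-r$ points. Away from $S$, both $\lambda$ and $t$ are local coordinates, and $\lambda,t,w$ are holomorphic and nonzero. On each component with $S$ removed, each of these three functions is constant or takes no value more than $N$ times. For $w$, this is Bézout's theorem applied to $P$ and $Q-w_0P_\lambda$, with $w_0\in\mathbb C$.

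**Step 1.** We choose a ray. There are $\vartheta\in[\pi/4,3\pi/4]$ and $\delta=\delta(r)>0$ such that no point of $S$ lies over the sector $\{\lambda\ne0:|\arg\lambda-\vartheta|<\delta\}$. Over this sector, $\Gamma$ consists of $r$ graphs $t=t_i(\lambda)$, on which $w=w_i(\lambda)$. On the ray $\arg\lambda=\vartheta$, Lemma 4.1 gives

$$|\lambda t_i'/t_i|\le C,\qquad|\lambda w_i'/w_i|\le C. \tag{4.2}$$

We claim that, for $\lambda_1,\lambda_2$ on this ray with $|\lambda_1|\le|\lambda_2|$,

$$|\lambda_1|^N|w_i(\lambda_1)|\le C|\lambda_2|^N|w_i(\lambda_2)|. \tag{4.3}$$

Use the variable $\zeta=\log\lambda$. The part of the ray where $\operatorname{Re}\zeta$ is within $2$ of $\log|\lambda|$ for some point of $S$ has bounded length in this variable, and (4.2) controls $w_i$ there. The rest consists of boundedly many intervals. It thus suffices to treat an interval $a\le\operatorname{Re}\zeta\le b$ such that no point of $S$ lies over the strip $a-2<\operatorname{Re}\zeta<b+2$.

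Continue the branch $t_i$ to this strip. Let $l\le r$ be the least positive integer for which it has period $2\pi il$. The quotient cylinder then embeds in $\Gamma$. Put $G:=\log w_i$. By Lemma 4.1, $|G'|\le C$ for $a-1\le\operatorname{Re}\zeta\le b+1$.

Expand $G'=\sum_j\gamma_je^{j\zeta/l}$. Estimating the coefficients on the lines $\operatorname{Re}\zeta=a-1$ and $\operatorname{Re}\zeta=b+1$ gives $|\gamma_je^{j\zeta/l}|\le Ce^{-|j|/l}$ for $a\le\operatorname{Re}\zeta\le b$. Termwise integration shows that

$$|G(\zeta)-\gamma_0\zeta-\text{const}|\le C$$

on this smaller strip. The number $d:=l\gamma_0$ is an integer, namely the winding number of $w_i$ around the cylinder.

If $|d|\le N$, then $\gamma_0\ge-N$, and (4.3) follows. If $|d|>N$, then $b-a\le C$. Indeed, otherwise some positive number would separate the moduli of $w_i$ on the two boundary circles. By the argument principle, $w_i$ would take the generic values of that modulus $|d|>N$ times. So in this case (4.3) follows from (4.2).

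**Step 2.** We choose a circle. Take $\lambda_0$ on the ray such that $|\lambda_0|$ is the modulus of the eigenvalue of $x$ that contributes most to $F(0)$. With $m:=\lceil p/2\rceil$, put

$$K(\lambda):=\frac{|\lambda_0|^{p-2m+2}\,\lambda^{2m}}{(\lambda-\lambda_0)(\lambda-\bar\lambda_0)},\qquad h(t):=\langle c,K(x+ty)\rangle .$$

For real $\lambda$ we have $|\lambda-\lambda_0|^2\ge\frac12\max(|\lambda|,|\lambda_0|)^2$, and hence $0\le K(\lambda)\le2|\lambda|^p$. Also $K(\pm|\lambda_0|)\ge|\lambda_0|^p/4$. Thus $F(0)\le4r\,h(0)$.

Choose $\rho\in\{1,\dots,4r^2\}$ such that the annulus $\big||t|-\rho\big|<1/2$ contains no $t_i(\lambda_0)$ and no $t$-coordinate of a point of $S$. The functions $\lambda$, $\lambda-\lambda_0$, $\lambda-\bar\lambda_0$ and $w$ are zero-free over this annulus. By Lemma 4.1, their moduli change by bounded factors when a point over the circle $|t|=\rho$ is continued along the circle to a point over $t=\rho$. Therefore

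$$\big(|\lambda|^p+|K(\lambda)|\big)|w|\le CF(\rho)\qquad\text{on }\Gamma\cap\{|t|=\rho\}. \tag{4.4}$$

Suppose that $|t_i(\lambda_0)|<\rho$. Since $P$ is monic in $\lambda$, we have $|t_i(\lambda)|\to\infty$ along the ray. Hence $|t_i|=\rho$ at some point of the ray beyond $\lambda_0$. Since $p\ge N$, (4.3) and (4.4) give

$$|\lambda_0|^p|w_i(\lambda_0)|\le CF(\rho). \tag{4.5}$$

**Step 3.** Partial fractions for $K$ show that $h$ is the rational function

$$h(t)=\text{polynomial}-\kappa\,\frac{Q(\lambda_0,t)}{P(\lambda_0,t)}-\bar\kappa\,\frac{Q(\bar\lambda_0,t)}{P(\bar\lambda_0,t)},\qquad|\kappa|\le|\lambda_0|^{p+1}.$$

By analytic continuation, $h(t)$ on the annulus is the sum of $K(\lambda)w$ over the points above $t$. So $|h|\le CF(\rho)$ on $|t|=\rho$, by (4.4).

The poles of $h$ are among the points $t_i(\lambda_0)$ and their conjugates. Since $Q/P_t=-w_it_i'$, each contribution to a residue of $h(t)/t$ at such a point has modulus $|\kappa w_it_i'/t_i|$, evaluated at $\lambda_0$. For poles inside the circle, this is at most $CF(\rho)$ by (4.2) and (4.5). The residue theorem gives $h(0)\le CF(\rho)$, which completes the proof. □

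To show that the threshold is sharp, we construct eigenvectors with a component that vanishes to high order.

Consider triples $\pi=(A,B,c)\in\mathcal S^r\times\mathcal S^r\times\mathbb R^r$ in which the least eigenvalue of $A$ is simple. Near $\tau=0$, let $v_\pi(\tau)$ be an eigenvector for the least eigenvalue of $A+\tau B$, analytic in $(\pi,\tau)$. The *order* of $\pi$ is the order of vanishing of $c^Tv_\pi(\tau)$ at $0$. A triple of order $m$ is *regular* if the first $m$ Taylor coefficients of this function, viewed as a map of $\pi$, have surjective derivative there.

These notions are unaffected by rescaling the eigenvector or changing the local coordinate centred at $0$, even if the changes depend analytically on the parameters. Such changes multiply the vector of the first $m$ coefficients by an invertible matrix, and that vector is zero at the given triple.

**Lemma 4.3.** *For $r\ge2$ and $1\le m\le r(r-1)/2$, there is a regular triple of size $r$ and order $m$.*

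*Proof.* The triple $(0,0,1)$ has size $1$ and is regular of order $0$. Suppose that $\pi_0$ is a regular triple of size $r\ge1$ and order $k:=r(r-1)/2$. We construct a regular triple of size $r+1$ and any given order $m$ with $1\le m\le k+r$. The lemma then follows by induction.

**Step 1.** We normalize $\pi_0=(A,B,c)$. By Rellich's theorem [9], $A+\tau B$ has analytic eigenvalues and eigenprojections. Let $\lambda_1,\dots,\lambda_l$ be the distinct eigenvalue functions for which the squared norm $w_i$ of the projection of $c$ is not identically zero, with $\lambda_1$ the least. Then

$$\det\big[c^T(A+\tau B)^{i+j}c\big]_{i,j=0}^{l-1}=\prod_iw_i\prod_{i<j}(\lambda_i-\lambda_j)^2$$

is a nonzero polynomial of degree at most $l(l-1)$. The factor $w_1$ already vanishes to order $r(r-1)$. Hence $l=r$, and no other factor vanishes at $0$. After a rotation and a shift, we may assume that

$$A=\operatorname{diag}(0,d_2,\dots,d_r),$$

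where the $d_i$ are positive and distinct, and that $c_i\ne0$ for $i\ge2$. We normalize eigenvectors to have first coordinate $1$, and scale $c$ so that $c^Tv_{\pi_0}(\tau)=\tau^k+O(\tau^{k+1})$.

**Step 2.** We perturb the eigenvalue equation. Let $\pi=(A,B,c)$ now vary near $\pi_0$. Let $\varepsilon\in\mathbb R$ and $\xi\in\mathbb R^r$ be small, with $\xi_1=0$. We seek functions $v(\tau)$, with $v_1\equiv1$, and $\kappa(\tau)$ satisfying

$$(A+\tau B-\kappa I)v=\frac\varepsilon\tau\big((a^Tv)a-\gamma(v+\xi)\big),\qquad a:=v(0)+\xi,\quad\gamma:=a^Tv(0). \tag{4.6}$$

Work in the real Banach algebra of bounded holomorphic functions on a small disc that are real on the real axis. The bracket on the right vanishes at $\tau=0$, and $h\mapsto(h-h(0))/\tau$ is a bounded operator. Hence (4.6) is an analytic equation in this algebra.

At $(\pi,\varepsilon,\xi)=(\pi_0,0,0)$ it is the usual eigenvalue equation. Its linearization in $(v_2,\dots,v_r,\kappa)$ is multiplication by an analytic matrix. That matrix is invertible at $\tau=0$, and hence on a sufficiently small closed disc. The implicit function theorem gives a solution that is analytic in $(\pi,\varepsilon,\xi)$, with $v=v_\pi$ when $\varepsilon=0$.

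Introduce parameters $\alpha=(\alpha_0,\dots,\alpha_{k-1})$ and $\beta=(\beta_1,\dots,\beta_r)$, ranging over any fixed bounded set. Put $\xi:=\varepsilon^k(0,\beta_2,\dots,\beta_r)^T$. By regularity, we can choose $\pi$ analytically in $(\varepsilon,\alpha,\beta)$, equal to $\pi_0$ at $\varepsilon=0$, so that the coefficient of $\tau^j$ in $c^Tv(\tau)$ is $\varepsilon^{k-j}\alpha_j$ for each $j<k$. Then $\varepsilon^{-k}c^Tv(\varepsilon z)$ is analytic at $\varepsilon=0$, where it equals $z^k+\sum_{j<k}\alpha_jz^j$.

**Step 3.** For $z$ near $1$, put

$$H(z):=A+\varepsilon zB-aa^T/z.$$

At $\varepsilon=0$ this is $\operatorname{diag}(-1/z,d_2,\dots,d_r)$. Let $\sigma(z)$ be the least eigenvalue of $H(z)$, and let $\hat v(z)$ be its normalized eigenvector. Equation (4.6) says that $v(\varepsilon z)$ is an eigenvector of $H(z)+\gamma\xi e_1^T/z$, with eigenvalue $\kappa(\varepsilon z)-\gamma/z$, which is near $-1/z$.

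The normalized eigenvector of a simple eigenvalue is analytic in the matrix, whether or not the matrix is symmetric. At the above diagonal matrix, its derivative in a direction $\Delta$ has coordinates $-z\Delta_{i1}/(1+d_iz)$ for $i\ge2$. Hence $\varepsilon^{-k}(\hat v(z)-v(\varepsilon z))$ is analytic at $\varepsilon=0$, where its coordinates are $\beta_i/(1+d_iz)$ for $i\ge2$. It follows that

$$G(z):=\varepsilon^{-k}c^T\hat v(z)+\beta_1a^T\hat v(z)/z$$

is analytic in all variables. At $\varepsilon=0$ it equals

$$z^k+\sum_{j<k}\alpha_jz^j+\frac{\beta_1}z+\sum_{i=2}^r\frac{c_i\beta_i}{1+d_iz}=\frac{R(z)}{z\prod_{i=2}^r(z+1/d_i)}.$$

By Step 1 and partial fractions, $(\alpha,\beta)\mapsto R$ is an affine bijection onto the monic polynomials of degree $k+r$. Choose $R(z)=(z-1)^mz^{k+r-m}$. Then $G$ has a zero of order exactly $m$ at $1$, and its first $m$ Taylor coefficients there have surjective derivative in $(\alpha,\beta)$. By the implicit function theorem, both properties hold for some small $\varepsilon>0$ and nearby $(\alpha,\beta)$. Fix this $\varepsilon$.

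**Step 4.** We convert $G$ into a triple. Put

$$M(z,t):=\begin{pmatrix}A+\varepsilon zB-tI&a\\a^T&z\end{pmatrix},\qquad\tilde v(z):=\begin{pmatrix}\hat v(z)\\-a^T\hat v(z)/z\end{pmatrix},\qquad\tilde c:=\begin{pmatrix}\varepsilon^{-k}c\\-\beta_1\end{pmatrix}.$$

The Schur complement of the last entry of $M$ is $H(z)-tI$. Hence $M(z,\sigma(z))\succeq0$, with kernel spanned by $\tilde v(z)$. Moreover, $\tilde c^T\tilde v=G$.

Set $A_1:=M(1,\sigma(1))$, $B_1:=\partial_zM$ and $E:=M(1,\sigma(1)-1)\succ0$. With $D:=\sigma(z)-\sigma(1)$ and the local coordinate $\tau:=(z-1)/(1+D)$, we have

$$M(z,\sigma(z))=(1+D)(A_1+\tau B_1)-DE.$$

So $E^{1/2}\tilde v$ is an eigenvector for the least eigenvalue of $E^{-1/2}(A_1+\tau B_1)E^{-1/2}$. The triple

$$\big(E^{-1/2}A_1E^{-1/2},\ E^{-1/2}B_1E^{-1/2},\ E^{-1/2}\tilde c\big)$$

therefore has order $m$. It is regular, since varying $(\alpha,\beta)$ already gives a surjective derivative. □

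We can now prove the main result of this section.

**Theorem 4.4.** *Let $V$ be a simple Euclidean Jordan algebra of rank $r\ge2$, and let $p>1$. There is a well-defined function (1.2) on $V$ with some $\theta_j<0$ if and only if $p$ is an even integer or $p>r(r-1)$.*

*Proof.* **Part I.** For $p>r(r-1)$, inequality (4.1) provides such a function. For even $p$, the map $t\mapsto|x+ty|^p$ is a polynomial of degree at most $p$. Lagrange interpolation gives $|x|^p=\sum_{j=1}^{p+1}L_j|x+jy|^p$ with real constants $L_j$. Hence $|x|^p\preceq\sum_j|L_j|\,|x+jy|^p$, which again suffices.

**Part II.** In the remaining cases, $2m-2<p<2m$ for an integer $m$ with $1\le m\le r(r-1)/2$. Put $q:=2m-p\in(0,2)$. Suppose that $\phi$ is well defined on $V$, and hence on $\mathcal S^r$. Since the numbering of the forms is arbitrary, it suffices to show that $\theta_1\ge0$. After an invertible linear change of variables and a positive rescaling of the weights, we may assume that

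$$\ell_j(x,y)=x+t_jy,\qquad t_1=0,\quad t_j\ne0\ \ (j>1).$$

Take a triple $(A,B,c)$ of order $m$ from Lemma 4.3. By a rotation and shifts, arrange that $A=0\oplus A'$ with $A'\succ0$, and that $B_{11}=0$. Normalize its eigenvector $v(\tau)$ by $v_1\equiv1$. Since $m\ge1$, we have $c_1=0$.

The vector $b:=A'^{-1/2}(B_{21},\dots,B_{r1})^T$ is nonzero, since otherwise $v$ would be constant. Given $\delta>0$, scale $B$ so that $\|b\|=\delta$. Then scale $c$ so that $c^Tv(\tau)=\tau^m+O(\tau^{m+1})$. For $\eta>0$, put

$$E:=A+\eta^2I,\qquad x:=-\eta E^{-1/2}BE^{-1/2},\qquad y:=\eta^2E^{-1},\qquad\tilde c:=E^{-1/2}c.$$

As $\eta\to0$, the vector $\tilde c$ stays bounded, and for fixed $t$,

$$x+ty=\begin{pmatrix}t&-b^T\\-b&0\end{pmatrix}+O(\eta).$$

Two eigenvalues tend to the roots $\lambda_\pm$ of $\lambda^2-t\lambda-\delta^2$. The others are $O(\eta)$, and they contribute $O(\eta^p)$ to $\tilde c^T|x+ty|^p\tilde c$.

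Let $\lambda$ be one of the first two eigenvalues, with unit eigenvector $\psi$. Then $\psi_1^2\to\lambda_\pm^2/(\lambda_\pm^2+\delta^2)$, and

$$\Big(A+\frac\eta\lambda B\Big)E^{-1/2}\psi=\eta^2\Big(\frac t\lambda-1\Big)E^{-1/2}\psi .$$

The eigenvalue in this equation tends to $0$, so it is the least eigenvalue of the matrix on the left. Therefore $E^{-1/2}\psi=\psi_1\eta^{-1}v(\eta/\lambda)$, and

$$\tilde c^T\psi=\psi_1\eta^{m-1}\lambda^{-m}(1+o(1)).$$

Since $p>2m-2$, we obtain

$$\lim_{\eta\to0}\eta^{2-2m}\,\tilde c^T|x+ty|^p\tilde c=G_\delta(t):=\sum_\pm\frac{|\lambda_\pm|^{2-q}}{\lambda_\pm^2+\delta^2}.$$

Thus $\sum_j\theta_jG_\delta(t_j)\ge0$ for every $\delta>0$.

Now let $\delta\to0$. We have $G_\delta(0)=\delta^{-q}$. For $t\ne0$, one root tends to $t$ and the other is $O(\delta^2)$, so

$$G_\delta(t)=O(1+\delta^{2-2q})=o(\delta^{-q}).$$

Hence $\theta_1\ge0$. □

## 5 Examples

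In both examples, $n\ge3$.

**Example 5.1.** Consider the families (1.1). For $p\ne2$, a function $f$ with three terms is convex only if its three weights are nonnegative. For $p<2$, this is part of Theorem 3.2. For $p>2$, take $P\ne0$ in the kernel of one form and $d\ne0$ in the kernel of a second. Then $\partial_d^2f(P)$ is a positive multiple of the third weight.

For $p=2$ we have $f=a^2+b^2\pm2(1-\theta)ab$. Theorems 3.2 and 3.4 now give the exact ranges of $\theta$:

| | well defined | $\phi^+_{\theta p}$ is an SOC C-function | $\phi^-_{\theta p}$ is an SOC C-function |
|---|---|---|---|
| $p\ne2$ | $[0,1]$ | $(0,1]$ | $[0,1]$ |
| $p=2$ | $[0,2]$ | $(0,2]$ | $[0,2)$ |

Thus the restriction $\theta\le1$ in [8] cannot be relaxed for any $p\ne2$. The last column answers the question in [8, Remark 1.2(iii)] affirmatively.

**Example 5.2.** Let $f=|a|^3+|b|^3+|a+b|^3-\delta|a-b|^3$ with $\delta\ge0$. On $|a|+|b|=1$, the matrix $\frac16\nabla^2f$ has trace at least $1-2\delta$. Its determinant is

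$$\begin{cases}\frac14(5-t^2)-5\delta t,&ab\ge0,\quad t=|a-b|,\\[2pt] \frac14(1-t^2)+t-\delta(1+4t),&ab\le0,\quad t=|a+b|.\end{cases}$$

Both expressions are concave in $t\in[0,1]$. Checking the endpoints shows that $f$ is convex exactly when $\delta\le1/5$. Theorem 3.2 gives (1.3) and the optimality of its constant. By Theorem 3.4,

$$\Big(\tfrac59\big(|x|^3+|y|^3+|x+y|^3\big)-\tfrac19|x-y|^3\Big)^{1/3}-x-y$$

is an SOC C-function. By Theorem 4.4, it is not well defined on any irreducible symmetric cone of rank at least three.

## 6 Conclusions

On second-order cones of dimension at least three, the complementarity functions of the form (1.2) are characterized by the convexity of a scalar function and three of its values. On an irreducible cone of rank $r\ge2$, and for exponents $p>1$ that are not even integers, negative weights become possible precisely beyond $p=r(r-1)$. For $r\ge3$ we have not described all admissible weights above this threshold, nor decided which of them give complementarity functions. A scalar criterion replacing convexity in these ranks would be of interest.
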